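# A sharp threshold for stable algorithms searching for small stationary states in random reversible reaction networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hard Mass Balance problem one looks for a set of reactions that both produces and consumes every compound it involves. We ask how small such a state can be if it has to be found by a stable algorithm, a class that includes local algorithms and low-degree polynomials. We consider random networks of large mean degree $\lambda$, dominated by reactions among $k\ge3$ compounds. For reversible networks we determine the threshold, including its leading constant. In the bimolecular case it is a fraction $\frac{16}{3}(6\lambda)^{-1/2}/\log\lambda$ of the compounds. A polynomial-time algorithm reaches it, and a local version does so with an arbitrarily small fraction of violated constraints. Stable algorithms fail on a polynomially wide range of densities below it, although states exist in that range with probability bounded away from zero. For irreversible networks we determine the threshold up to a constant factor.

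## I. INTRODUCTION

Kinetic data for large biochemical networks are scarce, so their stationary states are often described only by which reactions run and which compounds are present. Seganti, De Martino and Ricci-Tersenghi [1] expressed mass balance in these terms as a Boolean constraint satisfaction problem (CSP), Hard Mass Balance (Hard-MB). In [2] they searched for its solutions on single random networks by Belief Propagation and decimation. They typically found states using either most of the network or very little of it, and decimation failed near the transition between the two. Both papers name reversible reactions as an extension needed for real networks. This leaves a basic question: how small a stationary state can a search procedure find?

Related minimization problems are NP-hard in the worst case [3,4]. For random instances, the usual rigorous approach is to match an algorithm with a lower bound for local or low-degree algorithms, as has been done for independent sets [5–7]. Statistical physics suggests that the ultimate barrier is the freezing transition, at which the last unfrozen solutions disappear. Braunstein et al. [8] raised the hope that algorithms might reach it, and Gong et al. [9] proved that stable algorithms cannot reliably find isolated solutions of the perceptron. Here we locate a transition of this kind for reversible Hard-MB and prove both halves of the picture.

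A reaction is a list of *slots*, each marked as substrate or product and filled by one of $M$ metabolites. It is *inside* a set $S$ if all its slots are filled from $S$. Reaction $i$ has a variable $\nu_i\in\{0,1\}$ in an irreversible network and $\nu_i\in\{0,\pm1\}$ in a reversible one, where $-1$ exchanges substrates and products. An assignment is a *state* if every metabolite occurring in an active reaction is both produced and consumed. These metabolites form its *support*. The density of a set is its size divided by $M$, and the density of a state is that of its support.

Fix $k\ge3$ and put $\sigma=\lambda^{-1/(k-2)}$. For $2\le j\le k$, the network has a Poisson number, of mean $c_j\sigma^{2-j}M$, of reactions with $j$ slots. A fair coin gives each of them either $\lfloor j/2\rfloor$ or $\lceil j/2\rceil$ substrates, and slots are filled independently and uniformly. We assume that the $c_j$ have limits $\bar c_j$ as $\lambda\to\infty$, with
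$$\bar c_k=2/k,\qquad \bar c_2<1/2 .$$
Thus a metabolite has about $\lambda$ producers and $\lambda$ consumers, and the two-slot reactions alone do not percolate. The ensemble of [1,2], with a Poisson number of reactions and $q=1-\kappa/\sqrt\lambda$, $0\le\kappa<1$, is the case $k=4$, $(\bar c_2,\bar c_3,\bar c_4)=(\kappa^2/2,\kappa,1/2)$.

A set of density $a$ contains on average $g(a)M$ reactions. We write
$$g(a)=\sum_jc_j\sigma^{2-j}a^j,\qquad U(s)=\lim_{\lambda\to\infty}g''(\sigma s)=\sum_jj(j-1)\bar c_js^{j-2}.$$
Let $\phi(u)=u-1-\log u$ for $u\le1$ and $\phi(u)=0$ for $u\ge1$, and define
$$x_{\rm rev}=\frac{k\sigma}{\log\lambda}\int_0^\infty\phi(U(s))\,ds,\qquad x_{\rm irr}=\frac{2k\sigma}{\log\lambda}\int_0^\infty\phi(U(s)/2)\,ds. \tag{1}$$
If all reactions have $k$ slots, then
$$x_{\rm rev}=\frac{k(k-2)^2}{k-1}\,\frac{[2(k-1)\lambda]^{-1/(k-2)}}{\log\lambda},\qquad x_{\rm irr}=2^{(k-1)/(k-2)}x_{\rm rev}.$$

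An algorithm $\mathcal A$ maps a network $G$ and independent randomness $\omega$ to a set of metabolites. Obtain $G^\rho$ by deleting each reaction with probability $\rho$ and adding an independent network of $\rho$ times the original intensity. We call $\mathcal A$ *stable* if
$$\mathbb E\,|\mathcal A(G,\omega)\,\triangle\,\mathcal A(G^\rho,\omega)|=o(M)$$
for some $\rho=\rho_M\to0$ with $M\rho\to\infty$.

Local algorithms, which decide on each metabolite from a bounded neighbourhood and independent random marks, are stable. So is independent rounding of a vector $f$ of polynomials of degree $D=o(M)$ in the reaction multiplicities with $\mathbb E\|f\|^2=O(M)$. Indeed, the expansion in Charlier polynomials gives $\mathbb E\|f(G)-f(G^\rho)\|^2\le2D\rho\,\mathbb E\|f\|^2$.

The lower bound tolerates errors and exempts nutrients and sinks from their constraints. Call a metabolite *external* if it fills no product slot or no substrate slot. Call $m\in S$ *loose* if it is not external and fills fewer than two slots of reactions inside $S$. The support of a state has no loose metabolite.

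**Theorem 1.** *Consider the ensemble above and fix $\varepsilon\in(0,1)$. For every sufficiently large fixed $\lambda$, the following hold as $M\to\infty$.*

*(a) In the reversible case, a randomized polynomial-time algorithm returns with high probability a state of density in $[\sigma^2,(1+\varepsilon)x_{\rm rev}]$. For every $\eta>0$, a local algorithm does the same up to $\eta M$ violated constraints. Both statements hold in the irreversible case with $x_{\rm irr}$ in place of $x_{\rm rev}$.*

*(b) There is $\eta>0$ such that, in both cases, every stable algorithm has probability $o(1)$ of returning a set with density in $[\sigma^3,(1-\varepsilon)x_{\rm rev}]$ and at most $\eta M$ loose metabolites.*

The failure in (b) is not due to a lack of solutions.

**Theorem 2.** *There is a constant $C$ such that, for large fixed $\lambda$ and fixed $x\in[\max(C\sigma^2,\lambda^{-5/4}),\sigma]$, the irreversible network (hence also the reversible one) has a state of density in $[x/2,x]$ with probability bounded away from zero. With high probability it has such a state up to $o(M)$ violated constraints.*

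For $k$-slot networks, Theorem 1 also gives the corresponding threshold for stopping sets of random parity-check matrices with $k$ entries per column, measured by the number of checks they touch.

Section II derives the threshold and Section III gives the algorithm. Theorem 1(b) and Theorem 2 are proved in the Appendix. We borrow three ideas. The large-deviation bound of Section II is a hypergraph version of one by Angel and Kolesnik [10]. Placing seeds stage by stage in atypically large subcritical components is due to Feige, Krivelevich and Reichman [11]. The use of a reversible chain of instances to exclude small success probabilities is due to Huang and Sellke [7].

Throughout, $M\to\infty$ first. In estimates of densities, $o(1)$ refers to the subsequent limit $\lambda\to\infty$. We write w.h.p. for probability tending to one, and w.o.p. for probability $1-e^{-\Omega(M)}$. By bounded differences, a statistic that changes by $O(1)$ when a reaction is added lies w.o.p. within $\gamma M$ of its mean, for each fixed $\gamma>0$.

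## II. EXPANSION FROM A STATIONARY STATE

### A. The problem

Call a set *closed* if no reaction has exactly one slot outside it, and let $\langle W\rangle$ be the smallest closed set containing $W$. This is Network Expansion [12] with the directions of the reactions forgotten. Let $a_c\asymp\sigma$ solve $g''(a_c)=1$. Below density $a_c$ the expansion is subcritical, and we first bound the probability that it nevertheless goes far.

**Lemma 1.** *Let $W$ be a fixed set of density $w$, with $\sigma^3\le w<b\le a_c$. The event $|\langle W\rangle|\ge bM$ is independent of the reactions inside $W$ and has probability at most*
$$\exp\Big\{M\Big[w-\int_w^b\phi(g''(a))\,da\Big]+o(M)\Big\}.$$

*Proof.* Put $t_0=|W|$, $B_{t_0}=W$ and $T=\lfloor bM\rfloor$. At time $t$, reveal the reactions not seen before that have exactly one slot outside $B_t$, and let $X_t$ be their number. Form $B_{t+1}$ by adding the outside metabolite of some revealed reaction, or an arbitrary metabolite if there is none. No reaction inside $W$ is ever examined.

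For $t>t_0$, the variable $X_t$ is conditionally Poisson, with mean at most
$$M\big[g'(t/M)-g'((t-1)/M)\big]\le g''(t/M).$$
The mean of $X_{t_0}$ is at most $Mg'(w)\le Mw\,g''(w)$.

On the event in question each added metabolite comes from a different reaction, so $\sum_{s\le t}X_s\ge t-t_0$ for all $t\le T$. The weights $\vartheta_t=-\log g''(t/M)$ are nonnegative and decreasing. Summation by parts therefore gives $\sum_{t=t_0}^T\vartheta_tX_t\ge\sum_{t=t_0+1}^T\vartheta_t$. By the exponential Markov inequality, this has probability at most
$$\exp\Big\{wM+\sum_{t=t_0+1}^T\big[1-g''(t/M)+\log g''(t/M)\big]\Big\}.\qquad\square$$

### B. Origin of the threshold

The threshold arises from a balance between this cost and the entropy of the states. Put $\bar x=(1-\varepsilon)x_{\rm rev}$ and $\zeta=\sigma^4$. Call $S$ *admissible* if its density lies in $[\sigma^3,\bar x]$ and all but $\zeta M$ of its members fill at least two slots of reactions inside $S$.

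**Lemma 2.** *For large $\lambda$, w.o.p., for every admissible $S$ of density $x$ and every $Z$ with $|Z|\le\zeta M$, the set $\langle S\cup Z\rangle$ has density less than $b(x)=a_cx/\bar x=O(x\log\lambda)$.*

*Proof.* Fix $S$, and let $Y$ be the total number of slots of the reactions inside it. For $t\ge1$ we have $\mathbb E\,t^Y\le e^{Mg(xt)}$. Choose $xt=\min\{\sqrt x,(x/\lambda)^{1/k}\}$. Each term of $g(a)$ is $O(a^2+\lambda a^k)$, so $g(xt)=O(x)$.

Admissibility requires $Y\ge2(x-\zeta)M$. The expected number of pairs $(S,Z)$ with $S$ admissible of density $x$ is therefore at most $e^{M\Sigma}$, where
$$\Sigma=x\log\frac1x-2x\log t+O(x)=\max\Big\{0,\frac xk\log(\lambda^2x^{k-2})\Big\}+O(x)\le\frac{1+o(1)}k\,x\log\lambda. \tag{2}$$
The last step uses $x\le\sigma$.

Now apply Lemma 1 to $W=S\cup Z$, whose density is $w\le2x=o(b(x))$. Since $\phi(g'')$ is decreasing,
$$\int_w^{b(x)}\phi(g'')\ \ge\ \frac{b(x)-w}{a_c}\int_w^{a_c}\phi(g'')=\frac{1-o(1)}{1-\varepsilon}\cdot\frac{x\log\lambda}k .$$
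This exceeds $\Sigma+w$ by a positive constant, uniformly in $x$. Admissibility depends only on reactions inside $W$, so the two probabilities multiply, and a union bound concludes. $\square$

In this sense every state with density in $[\sigma^3,\bar x]$ is frozen. Appendix A shows that no sequence of small changes can take it far. In contrast, the state constructed next expands to almost the whole network.

## III. SOLUTIONS ON INDIVIDUAL NETWORKS BY TOKENS AND AVALANCHES

We now prove Theorem 1(a). The algorithm builds a nearly balanced set $S$ of *seeds*. It spends the entropy (2) on choosing seeds that trigger atypically large expansions, and then uses the expansion to repair the remaining defects.

In this section $\varepsilon$ is small. We obtain the threshold up to a factor $1+O(\sqrt\varepsilon)$, which suffices.

Split the reactions at random into independent networks $G_1,G_2,G_3$, in proportions $1-2\varepsilon,\varepsilon,\varepsilon$. Keep only the $k$-slot reactions of $G_2$ and $G_3$. Let $d\sim\varepsilon\lambda$ be the mean in-degree of $G_3$. By Lemma 5 in Appendix B, w.h.p. there is a set $\mathcal K$ of density at least $1-1/d$ whose members each fill at least $d/2$ product slots and $d/2$ substrate slots of $G_3$ inside $\mathcal K$. All seeds are taken from $\mathcal K$.

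Until the final repair, the algorithm applies a bounded number of local rules to reactions not examined before. Each density therefore converges in probability to its value on the limiting Poisson Galton–Watson tree. To *thin* a set means to keep its elements independently with a suitable probability.

We treat the two kinds of network together. In the irreversible case a metabolite has $\iota=2$ *items*, $m^+$ ("produced") and $m^-$ ("consumed"). A substrate slot *needs* $m^+$ and *supplies* $m^-$, and a product slot does the opposite. In the reversible case there is $\iota=1$ item, which every slot at $m$ both needs and supplies. A set of items has density $a$ if it contains about $aM$ items of each sign.

Items of seeds are *known*. Another item is *learned* through a reaction if one slot supplies it and all the other slots need items already known. We record one such reaction for each learned item. Seed items have *cost* $0$. A learned item costs $1$ plus the costs of the items needed by those other slots.

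### A. Nearly balanced sets

**Lemma 3.** *Let $V$ have density $v\ge\lambda^{-1/k+2\varepsilon}$, let $\sigma\lambda^{-\varepsilon/2}\le x\le\sigma$, and put $J=\lceil\lambda^{\varepsilon/2}\rceil$. Given $J$ fresh networks of $k$-slot reactions, each of mean in-degree $\lambda^{1-\varepsilon}$, a local rule activates reactions in their forward direction with support $S'\subseteq V$ of density $(1+o(1))x$. All but a fraction $O(1/J)$ of $S'$ are both produced and consumed. Given its size, $S'$ is a uniformly random subset of $V$.*

*Proof.* Start with a random pool of *tokens* in $V$, of density $\delta\asymp x/J$. Use one network in each of $J$ rounds. A *move* consumes $c$ tokens and releases $c$ products in $V$. Put $h=\lfloor k/2\rfloor$.

If $k$ is even, a move is a reaction with its substrates in the pool and its products in $V$, so $c=h$. Moves have density of order $\lambda^{1-\varepsilon}\delta^hv^h\gtrsim\lambda^{h\varepsilon}\delta$. Thin them to density $\delta/c$.

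If $k$ is odd, consider reactions with their first $h$ substrates in the pool and all other slots in $V$. Those with $h$ substrates and those with $h+1$ substrates each have density of order
$$\lambda^{1-\varepsilon}\delta^hv^{h+1}\gtrsim\lambda^{k\varepsilon/2}\sqrt{\delta v}.$$
Put $c=2h$ and thin each kind to density $\sqrt{\delta v/c}=o(v)$. A move is a pair, one of each kind, in which the last product of the first is the last substrate of the second. Discard the fraction $o(1)$ of pairs that share a reaction. The remaining moves have density $(1+o(1))\delta/c$.

In both cases the tokens of the moves are independent and uniform in the pool. Hence a fraction $e^{-c}+o(1)$ of the moves share no token with another. Activate these, and replace their tokens by their released products.

Products are uniform in $V$, and $x/v=o(1)$. Coincidences shrink the pool by a fraction $O(\delta/v)$ per round, hence $o(1)$ in total. They also affect only a fraction $o(1)$ of the support. Each round thus contributes density $(1+o(1))\gamma_k\delta$ to $S'$, for a constant $\gamma_k>0$, and we take $\delta=x/(\gamma_kJ)$.

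A member of $S'$ that is not produced lies in the first pool, and one that is not consumed lies in the last. The procedure is invariant in law under permutations of $V$. $\square$

We call the unbalanced seeds *defects*. Each lacks either production or consumption, but not both.

### B. Choice of the seeds

Put $a_i=(1+\varepsilon)^i\sigma/\log^2\lambda$, and let $L=O_\varepsilon(\log\log\lambda)$ be the first index with $a_L\ge\varepsilon^{-3/2}\sigma$. We use Lemma 3 a total of $L+1$ times, which consumes a fraction $o(1)$ of $G_2$.

Stage $i$ begins with a set $A_i$ of known items, of density $a_i$, and a set $F_i$ of *fresh* metabolites, of density $1-o(1)$. No fresh metabolite has a known item, and no reaction of $G_1$ with two slots in $F_i$ has been examined. To initialize, apply Lemma 3 with $x=2a_0$ to a random $V\subseteq\mathcal K$ of density $\lambda^{-\varepsilon}$. Thin the items of the resulting seeds to obtain $A_0$, and let $F_0$ be the complement of $V$.

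At stage $i$, consider the reactions of $G_1$ with two slots in $F_i$ whose remaining slots need items of $A_i$. For each, draw an arc from the item needed by either fresh slot to the item supplied by the other. Knowledge propagates along arcs. The mean out-degree is $(1-2\varepsilon-o(1))g''(a_i)/\iota$. Thin the reactions so that it becomes $u_i$, where
$$u_i=(1-3\varepsilon)\min\{1,g''(a_i)/\iota\},\qquad n_i=\Big\lfloor\frac{(1/k-4\varepsilon)\log\lambda}{\phi(u_i)}\Big\rfloor .$$
Uniformly in $i$, we have $n_i\to\infty$ and $n_i=O_\varepsilon(\log\lambda)$.

Choose random candidates in $F_i\cap\mathcal K$, with density $\lambda^{-\varepsilon}$. From a random item of each candidate, explore the arcs breadth first, querying at most $n_i$ items. The candidate is *good* if $n_i$ items are queried, and these form its *avalanche*.

Remove every queried metabolite from $F_i$ to form $F_{i+1}$. Each examined reaction then has at most one fresh slot. The density removed over all stages is at most $\lambda^{-\varepsilon}\sum_in_i=o(1)$.

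A Poisson$(u)$ branching process with $u\le1$ has total size $n$ with probability
$$e^{-un}(un)^{n-1}/n!\ \ge\ e^{-1}n^{-3/2}e^{-n\phi(u)} .$$
So the good candidates have density $v_i\ge\lambda^{-1/k+2\varepsilon}$. Apply Lemma 3 to them with
$$x_i=(1+\varepsilon)\,\iota\,(a_{i+1}-a_i)/n_i .$$
Add its output to $S$ and learn the avalanches of the new seeds, in order of depth.

These avalanches hardly overlap. Reversing all arcs and exchanging signs preserves the digraph, so the number of ancestors of an item within distance $n_i$ has a subcritical exponential tail. Separate the items with more than $\log^2\lambda$ such ancestors. It follows that the triples formed by two good candidates and an item common to their avalanches have density $O(v_in_i\log^2\lambda)$. Both candidates become seeds with probability $(1+o(1))(x_i/v_i)^2$. The overlap is therefore $O(n_ix_i^2v_i^{-1}\log^2\lambda)=o(n_ix_i)$.

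We thus gain $(1-o(1))n_ix_iM$ items, equally divided between the signs by symmetry. Thinning them and adding them to $A_i$ gives $A_{i+1}$.

We next count the seeds. For $a\in[a_i,a_{i+1}]$ we have $\phi(u_i)\le\phi(g''(a)/\iota)+O(\varepsilon)$. Once $g''(a_i)\ge\iota$ we have $\phi(u_i)=O(\varepsilon^2)$, and this range has length $O(\varepsilon^{-3/2}\sigma)$. Hence
$$\frac{|S|}M\le(1+o(1))\Big(2a_0+\sum_ix_i\Big)\le\frac{\iota k\sigma}{\log\lambda}\Big[\int_0^\infty\phi(U(s)/\iota)\,ds+O(\sqrt\varepsilon)\Big], \tag{3}$$
which matches (1).

If $s_i$ bounds the costs at the start of stage $i$, we may take $s_{i+1}=n_i(1+ks_i)$. All costs are therefore at most $\exp\{O_\varepsilon((\log\log\lambda)^2)\}=\lambda^{o(1)}$.

### C. Repair of the defects

Take from the rest of $G_2$ independent networks of mean in-degrees $d_t=2^{-t-2}\varepsilon\lambda$, $t\ge1$. Use each for one round of learning. If the known items have density $\alpha_t$ before round $t$, then
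$$\alpha_{t+1}\ge1-\exp(-d_t\alpha_t^{k-1})\ge\tfrac12\min\{1,d_t\alpha_t^{k-1}\}.$$
Put $y_t=2^{-t-4}\varepsilon\lambda\alpha_t^{k-2}$. Then $y_1\ge2$ for small $\varepsilon$, and $y_{t+1}\ge y_t^2$ until the density reaches $1/2$. This takes $O(\log\log\lambda)$ rounds. One further round leaves unknown items of density at most $e^{-\sqrt\lambda}$. Costs are still bounded by some $c_0=\lambda^{o(1)}$.

Now forget the items of the defects, and let $W_0$ be the set of items of $\mathcal K$ that are not known. Then $|W_0|\le\sigma\lambda^{-\varepsilon/2}M$. Learn in rounds through the reactions of $G_3$ inside $\mathcal K$, and let $W_s$ be what remains after round $s$.

Let $B$ be the set of metabolites of $W_{s-1}$. An item of $W_s$ has at least $d/2$ supplying slots, each in a reaction with a second slot in $B$. Lemma 5(i), with $\beta=d^{-1/k}$, gives
$$|W_s|\le20k^2d^{-1/k}|W_{s-1}|\le|W_{s-1}|/(2k). \tag{4}$$
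So all of $W_0$ is learned in $O(\log M)$ rounds. An item learned in round $s$ costs at most $k^sc_0$. The total cost of $W_0$ is thus at most
$$\sum_sk^sc_0|W_{s-1}|=O(c_0|W_0|)=o(\sigma/\log\lambda)\,M. \tag{5}$$

For each defect, activate the recorded reaction of the item it lacks. Whenever another slot of a reaction activated in this way lies outside $S$, activate the recorded reaction of the item which that slot needs. By (5), the added density is negligible compared with (3).

In the irreversible case the result is a state. A metabolite reached outside $S$ has one item supplied by the slot through which it was reached, and the other by the recorded reaction.

In the reversible case we must also choose directions. Distinct metabolites have distinct recorded reactions, since each was the last metabolite of its reaction to become known, and $G_3$ is used only after the forgetting step. First direct the reaction of each defect so as to provide the missing side. Then take the reached metabolites outside $S$ in reverse order of learning. Each occurs in a reaction already directed, and we direct its own reaction to provide the opposite side. This gives a state, and the whole procedure takes polynomial time.

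For the local version, stop the peeling that defines $\mathcal K$ after a fixed number of rounds. The sets removed in successive rounds are disjoint. We can therefore arrange that the members violating the degree condition have density below any given $\gamma>0$. This adds at most $2\gamma M$ to the right side of (4).

Stop the repair once $(2k)^{-s}\sigma\lambda^{-\varepsilon/2}\le\gamma$. The final estimate in (5) persists, and at most $4\gamma M$ defects remain. Every step now has bounded radius, and the thinning probabilities can be replaced by their deterministic limits. Taking $\gamma=\eta/4$ completes the proof of Theorem 1(a). $\square$

## IV. CONCLUSIONS

In random reversible networks of large degree, stable search for small Hard-MB states stops where states lose the ability to expand through the network. The location of this point follows from one balance. A state has entropy at most about $k^{-1}\log\lambda$ per metabolite, and the expansion costs $\sigma\int\phi(U)$. The algorithm converts asymptotically all of this entropy into expansion.

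For irreversible networks we have not determined the constant: in the bimolecular case our bounds differ by a factor $2\sqrt2$. The lower bound concerns stable algorithms rather than all efficient ones, and we do not know whether decimation with Belief Propagation run to convergence is stable. The small degrees simulated in [2], and the Soft Mass Balance problem, are not covered.

## APPENDIX

### A. Failure of stable algorithms

Cycles and distances refer to the bipartite multigraph of metabolites and reactions, whose edges are the slots. The mean number of reactions is less than $\lambda M$.

**Lemma 4.** *For large $\lambda$ there are $K,\Delta,\delta>0$ such that the following holds w.o.p., for any fixed $\ell\ge12K$ and $0<\tau\le\delta$. Every admissible $S$ of density $x$ lies in a closed set $A$ of density at most $b(x)$ with these properties.*

*(i) $A$ contains all external metabolites and all those of degree above $\Delta$, and meets every cycle of length at most $\ell$.*

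*(ii) Let $S'$ be any set and $P=S'\setminus A$. Suppose that $|P|\le2\delta M$ and that all but $j\le\delta M$ members of $P$ fill two slots of reactions inside $S'$. Then $|P|\le2K(j+\tau M)$.*

*Proof.* Put $K=4/\zeta$. W.o.p. the external metabolites have density at most $3e^{-\lambda/2}$, and those of degree above $\Delta$ have density at most $2k\lambda/\Delta$.

The maximum number of reaction-disjoint cycles of length at most $\ell$ has bounded mean, and changes by at most one when a reaction is added. It is therefore w.o.p. below any fixed positive multiple of $M$. The metabolites of the reactions in a maximal family meet all short cycles. Thus, for large $\Delta\ge k$, some $Z_0$ with $|Z_0|\le\zeta M/4$ has property (i).

Choose $Z$ to maximize $|\langle S\cup Z_0\cup Z\rangle|-K|Z|$ among sets of size at most $3\zeta M/4$. Comparison with the empty set gives $|Z|\le M/K=\zeta M/4$. Put $A=\langle S\cup Z_0\cup Z\rangle$. Lemma 2 bounds its density, and maximality gives
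$$|\langle A\cup Y\rangle|\le|A|+K|Y|\qquad\text{whenever }|Y|\le\zeta M/2. \tag{6}$$

We also need that small subnetworks are nearly forests. For a set of reactions, call the number of slots minus the number of distinct metabolites its number of *repeats*. For small $\delta\le\zeta/6$, w.o.p. any $n\le4\delta M$ reactions have at most $(1+\frac1{8K})n+\tau M$ repeats. Indeed, given that there are at most $2\lambda M$ reactions, the expected number of exceptions of size $n$ is at most
$$\binom{\lceil 2\lambda M\rceil}{n}2^{kn}\Big(\frac{kn}M\Big)^{(1+\frac1{8K})n+\tau M}\le\big[O(\lambda)(4k\delta)^{1/(8K)}\big]^n(4k\delta)^{\tau M}.$$

To prove (ii), choose two witnessing slots for each nonexceptional member of $P$. Let $R$ be the set of their reactions, so $|R|\le2|P|$, and let $H$ be the multigraph induced on $P\cup R$. By (i), at most $3|P|/\ell$ components of $H$ contain a cycle. In the union of these components, the edges outnumber the vertices by at most $|P|/(4K)+\tau M$. Deleting $|P|/(2K)+\tau M$ metabolites therefore suffices to destroy all cycles of $H$.

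Let $Y$ consist of these metabolites and the $j$ exceptional ones, so that $|Y|\le\zeta M/2$. We claim that $P\subseteq\langle A\cup Y\rangle$. Otherwise, consider the members of $P$ outside this closure, together with their adjacent reactions in $R$. Each such metabolite has degree at least two. So does each such reaction, because it lies inside $S'$ and $\langle A\cup Y\rangle$ is closed. This produces a cycle of $H$ avoiding $Y$, a contradiction.

By (6), $|P|\le K|Y|\le K(j+\tau M)+|P|/2$. $\square$

*Proof of Theorem 1(b).* Fix
$$C_1=2K(5k\lambda+2),\qquad r=\lceil10kC_1/\sigma^3\rceil,\qquad \ell=\max\{12K,2r\}.$$
Then take $\tau$ sufficiently small and put $\eta=\tau\sigma^3/(10k)$.

Suppose a stable algorithm contradicts the statement. Along a subsequence there are constants $x\ge\sigma^3$ and $p>0$ such that, with probability at least $p$, it returns a set as in the statement with density in $[x,2x]$. Call this event *success*.

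*A chain of networks.* Let $G_{t+1}=G_t^\rho$ and $S_t=\mathcal A(G_t,\omega)$. Choose an even $T=o(M)$ with $(1-\rho)^T\to1-\tau$. Call a step *good* if both its endpoints are successes and their outputs differ in at most $\delta M$ places.

Consecutive networks can be generated as conditionally independent perturbations of a common network. So both are successes with probability at least $p^2$. By stability, a step is good with probability at least $p^2/2$.

For fixed $\omega$, the transition operator $Q$ restricted to good steps is self-adjoint. The spectral theorem and Jensen's inequality give $\langle1,Q^T1\rangle\ge\langle1,Q1\rangle^T$. Averaging over $\omega$, all steps are good with probability at least
$$(p^2/2)^T=e^{-o(M)}.$$
We show that this event is incompatible with events that hold w.o.p.

*The output is trapped.* Let $A$ be the set given by Lemma 4 for $S_0$ in $G_0$. W.o.p., the reactions ever added and those deleted from $G_0$ number at most $5\tau\lambda M$ together.

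Suppose a member of $S_t\setminus A$ fills fewer than two slots of $G_0$ inside $S_t$. Then it is loose in $G_t$, or it occurs in an added or deleted reaction. Lemma 4(ii) thus applies with $j\le(\eta+5k\tau\lambda)M$. Since $C_1\tau\le\delta$, induction on $t$ gives
$$|S_t\setminus A|\le C_1\tau M\qquad(0\le t\le T). \tag{7}$$

*Many new reactions lie inside $S_T$.* Call a reaction of $G_T$ *new* if it was added along the chain. On success there are at least $2(x-\zeta)M/k\ge xM/k$ reactions inside $S_T$. Given $G_T$ and $\omega$, each is new independently with probability $\tau+o(1)$. So w.o.p. at least $\tau xM/(2k)$ of them are new.

*Few new reactions lie inside $S_T$.* The new reactions are independent of $A$, of $G_0$ and of the deletions from $G_0$. The density $a$ of $A$ satisfies
$$g(a)\le a^2g''(a)\le a^2=O(x^2\log^2\lambda)=o(x).$$
Hence w.o.p. at most $\tau xM/(10k)$ new reactions lie inside $A$. Every other new reaction inside $S_T$ has a slot in $P=S_T\setminus A$.

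Measure distances in $G_0$ with $A$ deleted. This graph has degrees at most $\Delta$ and girth above $2r$. Call a slot of a new reaction, lying outside $A$, *crowded* if it is within distance $4r$ of another such slot or of a metabolite of a deleted reaction.

Reveal the new slots one at a time. Each falls that close to an earlier slot or to a deleted reaction with conditional probability $O(\tau)$. Each such occurrence crowds a bounded number of previously uncrowded slots. So w.o.p. there are $O(\tau^2)M$ crowded slots, with a constant independent of $\tau$. For small $\tau$ this is at most $\tau xM/(10k)$.

Take an uncrowded slot at $m\in P$. The metabolite $m$ is not external in $G_T$. Unless it is loose, it fills a second slot of a reaction inside $S_T$, and that reaction belongs to $G_0$. As $A$ is closed, this reaction has a further slot in $P$. Continuing gives a non-backtracking walk, which either meets a loose metabolite or visits $r$ distinct members of $P$ within distance $2r$.

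These balls of radius $2r$ are disjoint for distinct uncrowded slots. By (7), the number of uncrowded slots in $P$ is at most
$$\eta M+C_1\tau M/r\le2\tau xM/(10k).$$
In total at most $4\tau xM/(10k)<\tau xM/(2k)$ new reactions lie inside $S_T$, a contradiction. $\square$

### B. Nearly regular cores

**Lemma 5.** *Consider a network of $k$-slot reactions with large mean in- and out-degree $d$. W.h.p. the following hold.*

*(i) For $\beta\in\{d^{-1/2},d^{-1/k}\}$ and every set $B$ of density at most $\beta$, at most $10kd\beta|B|$ reactions have two or more slots in $B$.*

*(ii) Remove the metabolites with in- or out-degree above $d+d^{2/3}$. Then remove, in rounds, those with in- or out-degree below $d-d^{2/3}$ inside the remaining set. The surviving set $\mathcal K$ has density at least $1-1/d$.*

*Proof.* For a set of density $y$, the number of reactions in (i) is Poisson with mean at most $kdy|B|$. The expected number of exceptions of this size is at most
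$$\big[(e/y)(ey/10\beta)^{10kd\beta}\big]^{|B|}\le(y/2\beta)^{|B|}.$$
The sum over sizes tends to zero.

For (ii), let $B_0$ be the set of metabolites with an in- or out-degree outside $d\pm d^{2/3}/2$. W.h.p. its density is at most $1/(2d)$. Suppose that $|B_0|$ other metabolites are removed, and let $B$ consist of $B_0$ and the first $|B_0|$ of them. Each of the latter has lost at least $d^{2/3}/2$ slots in reactions containing another member of $B$. So at least $|B|d^{2/3}/(4k)$ reactions meet $B$ twice, contrary to (i). $\square$

### C. Existence of states below the threshold

We prove Theorem 2 by a second-moment argument with balancing weights, in the spirit of [13].

We use the following form of the local limit theorem. Take $\Theta(M)$ independent vectors in $\mathbb Z^n$ with laws from a fixed finite list. Suppose each law has a finite support that contains $0$ and generates $\mathbb Z^n$. Then their sum takes any value with probability $O(M^{-n/2})$, uniformly over bounded exponential tilts. It takes any value within $O(1)$ of its mean with probability $\Omega(M^{-n/2})$.

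Keep only the $k$-slot reactions, so that $d\sim\lambda$, and pass to the core $\mathcal K$ of Lemma 5. The orientation coin divides the reactions inside $\mathcal K$ into two groups, of sizes $N_1,N_2\sim dM/k$. Give $m\in\mathcal K$ one *stub* for each slot it fills inside $\mathcal K$: $d_m^+$ product stubs and $d_m^-$ substrate stubs. Put $L_\pm=\sum_md_m^\pm$.

Rematching stubs to slots of the same sign does not change the outcome of the peeling. Conditionally on $\mathcal K$, the groups and the degrees, the two matchings are therefore independent and uniform.

*Weights.* Put $\chi=d^{-1/3}$, $p=0.9x/d$, $y=pd(1-2\chi)$ and
$$\beta_m^\pm=pd_m^\pm/y-1\in[\chi,4\chi].$$
Let $\pi$ be the following product law on sets of stubs. With probability $1-y$, metabolite $m$ selects nothing. Otherwise it selects uniformly random stubs:

- two product stubs and one substrate stub, with probability $\beta_m^+$;
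- one product stub and two substrate stubs, with probability $\beta_m^-$;
- one stub of each sign in the remaining case.

Every stub is then selected with probability exactly $p$.

Let $Z$ be the sum of $\pi(\text{stubs of }R)$ over the sets $R$ containing $\lfloor pN_i\rfloor$ reactions of group $i$. A set $R$ of positive weight is a state. It has about $1.8xM$ stubs, two or three per metabolite, so its density lies in $[x/2,x]$.

*Moments.* Let two such sets share $j_i=r_ip^2N_i$ reactions of group $i$. They then share $j_\pm=r_\pm p^2L_\pm$ stubs of each sign, where $r_\pm$ are weighted averages of $r_1,r_2\le1/p$. Direct counting gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_{j_1,j_2}\frac{H_1H_2}{H_+H_-}\cdot\frac{P_2}{P_1^2}. \tag{8}$$
Here $H_i$ and $H_\pm$ are the hypergeometric probabilities of these overlaps. The factor $P_1=\Omega(1/M)$ is the $\pi$-probability of the prescribed stub totals. The factor $P_2$ is the $\pi\otimes\pi$-probability of the prescribed totals and overlaps.

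Let $D(r)$ be the mutual information of two Bernoulli$(p)$ variables that both equal one with probability $rp^2$. Put $\psi(r)=r\log r-r+1$. Summing over the four outcomes and using $0\le\psi(s)\le(s-1)^2$ gives
$$p^2\psi(r)\le D(r)\le p^2\big[\psi(r)+3p(r-1)^2\big].$$
By Stirling's formula, $H_i$ and $H_\pm$ equal $e^{-N_iD(r_i)}$ and $e^{-L_\pm D(r_\pm)}$ up to polynomial factors. These factors are $\Theta(M^{-1/2})$ when $r_1,r_2\in[1/2,2]$.

Let $X_m^\pm$ count the stubs of $m$ selected in both copies. A given pair of stubs is selected with probability $O(p/d)$, and a given triple with probability $O(\chi p/d^2)$. If $t_\pm>0$ and $t_*=\max|t_\pm-1|\le d^{5/3}$, expanding over subsets of stubs gives
$$\mathbb E\,t_+^{X_m^+}t_-^{X_m^-}\le1+p^2\sum_\pm d_m^\pm(t_\pm-1)+O(p^2t_*^2).$$

By exponential tilting, each term of (8) is at most a polynomial in $M$ times $e^{p^2\Phi}$, where
$$\Phi=-\sum_iN_i\psi(r_i)+\sum_\pm L_\pm\big[\psi(r_\pm)-r_\pm\log t_\pm+t_\pm-1\big]+O(M)\Big[t_*^2+x\max_i(r_i-1)^2\Big].$$
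For $r_i,t_\pm\in[1/2,2]$, the local limit theorem in $\mathbb Z^6$ supplies a further factor $O(M^{-3})$ in $P_2$. The polynomial is then $O(1/M)$.

Put $r=\max(r_1,r_2)$ and fix a small $\gamma>0$, independent of $d$.

If $r\le\gamma d$, take $t_\pm=r_\pm$, passing to the limit when $r=0$. The middle sum vanishes. Since $(r_i-1)^2\le2\max(1,r_i)\psi(r_i)$, we obtain $\Phi\le-\frac12\sum_iN_i\psi(r_i)$. These terms form a two-dimensional Gaussian sum with prefactor $O(1/M)$, plus an exponentially small remainder. They contribute $O(1)$ to (8).

If $r>\gamma d$, take $t_\pm=\sqrt{rd}$. This is at most $d^{5/3}$ because $x\ge\lambda^{-5/4}$. Put $W=\sum_iN_ir_i\asymp dMr$, and note that $\sum_\pm L_\pm r_\pm=kW$. All error terms are $O(W)$, so
$$\Phi\le W\Big[\Big(\frac k2-1\Big)\log r-\frac k2\log d+O(1)\Big]\le W\big[O(1)-\log(d\,x^{k/2-1})\big].$$
For $x\ge C\sigma^2$ with $C$ large this is at most $-W$, and these terms are exponentially small.

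Thus (8) is bounded as $M\to\infty$, and $\mathbb P(Z>0)$ is bounded away from zero by the Cauchy–Schwarz inequality.

Finally, minimize the number of members of $S$ that are not both produced and consumed, over sets $S$ of density in $[x/2,x]$ and over active reactions inside $S$. One reaction changes this minimum by at most $k$, so its variance is $O(M)$. It vanishes with probability bounded away from zero, and hence it is $o(M)$ w.h.p. $\square$
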